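# Optimal Conditional Shuffling for Feature Selection with Continuous Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Many feature selection criteria compare the data with a shuffled copy, meant to imitate the law under which two features are independent given the label. We ask how many rows of such a copy can be made from $n$ rows when the label is continuous, if the whole copy must be close in total variation to an i.i.d. sample. We assume that the label lies on the $D$-dimensional torus with an unknown density, and that the shuffled feature lies in $[0,1]^d$ with an $s$-Hölder conditional density. Both densities are bounded above and away from zero, and $s,d,D$ are fixed and known. Up to logarithmic factors, the minimax answer is $\min\{n,n^{2\kappa}\}$, where

$$
\kappa=\frac1D\Big[\min(s,2)+(s-2)_+\,\frac{D+2}{D+2+d}\Big].
$$

When $\kappa>1/2$ the sharp threshold is $n/2$. The lower bound holds for every algorithm and is attained by a new shuffle. Under the same assumptions, this shuffle uses unlabeled data to reproduce the level and power of the conditional randomization test for every test statistic.

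## 1. Introduction

Filter methods for feature selection often rest on the dependence between two features $X^{(1)},X^{(2)}$ that remains after conditioning on a label $Y$. This dependence is a divergence between the law $P$ of the data and its *surrogate*

$$
Q=P_Y\,P_{X^{(1)}|Y}\,P_{X^{(2)}|Y}. \tag{1}
$$

Yasaei Sekeh and Hero [1] estimate a lower bound on one such divergence, the conditional geometric mutual information (GMI). They permute features within each class, treat the result as a sample from the surrogate, and compare it with untouched rows through a minimal spanning tree. Shuffling thus reduces conditional dependence to a two-sample problem.

The reduction needs rows that share a label. There are none when $Y$ is a continuous response, or when it includes continuous features that were already selected. The usual remedy is to borrow a feature from a row with a nearby label. Each borrowed value is slightly biased, and the biases accumulate. To transfer the guarantees of an arbitrary two-sample procedure, one must control the joint law of all shuffled rows.

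We determine the limit of this reduction. Under the assumptions in the abstract, the number of surrogate rows obtainable from $n$ rows with vanishing total variation error is

$$
\begin{cases}
(\tfrac12-o(1))\,n, & \kappa>\tfrac12,\\
n^{2\kappa}\ \text{ up to logarithmic factors}, & \kappa\le\tfrac12.
\end{cases} \tag{2}
$$

The formula also covers categorical features ($d=0$) and features whose conditional density is smooth only in the label ($d=\infty$).

Up to $s=2$, the dimension of the feature plays no role. Beyond $s=2$, further smoothness is discounted by the factor $(D+2)/(D+2+d)$, for the following reason. Neighboring labels are about $h=n^{-1/D}$ apart. A random choice among neighbors cancels the linear bias but leaves a curvature bias of order $h^2$. Cancelling it with rows at distance $b$ calls for negative weight of order $(h/b)^2$. A row within distance $b$ in both feature and label is available only with probability about $nb^{D+d}$. Equating these quantities gives $b=h^{(D+2)/(D+2+d)}$, and leaves a bias $h^2b^{s-2}=n^{-\kappa}$ per row.

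Section 2 discusses earlier work. Section 3 defines the sampling error and bounds it from below. Section 4 gives the shuffle and its analysis. Section 5 derives (2) and applies it to feature selection, and Section 6 concludes.

## 2. Related Works

Nearest-neighbor shuffles were introduced for conditional independence testing by Sen et al. [3] and Runge [4]. They are also used for conditional mutual information estimation [5] and randomization tests [6]. The approximation theorems in [3, 6] concern one shuffled row. Bugni, Canay and Kim [7] control the joint law of the outcomes nearest to one target point. Local permutation tests [8, 9] are analyzed under the null hypothesis, through the distance between conditional laws at nearby labels. To our knowledge, the optimal size of a surrogate sample has not been determined, and the existing shuffles do not exploit smoothness of arbitrary order.

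The conditional randomization test [10] assumes that the conditional law of the feature is known. Berrett et al. [11] bound its excess level by a total variation distance when an estimate is substituted. Density estimation has error of order $n^{-s/(2s+D+d)}$, so this bound does not give a linear number of valid rows at any finite $s$.

Transforming samples without learning their law is also the subject of sample amplification [12] and of reductions between statistical models [13].

Several of our tools have precedents. The second-order limit of positive weights goes back to Korovkin [14], and convex weights that match covariates are used in synthetic control [15]. Rejection sampling with unbiased estimates comes from Bernoulli factories [16]; see [17] for a recent use. Series estimates of inverse Gram matrices appear in higher-order influence functions [18]. Our lower bound correlates the output with a random parameter, as the score attack does in differential privacy [19], with positivity in place of privacy.

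## 3. Nonparametric Sampling Error

Let $Y\in\mathbb T^D$, and let both features lie in a space $\mathcal X$ with its uniform probability measure. Fix $s>0$ and $K\ge2$. We call a function *$s$-Hölder* if its partial derivatives of order at most $r=\lceil s\rceil-1$ are bounded by $K$, and those of order $r$ are $(s-r)$-Hölder with constant $K$. There are three cases.

- For $1\le d<\infty$, $\mathcal X=[0,1]^d$ and smoothness is joint in features and label.
- For $d=0$, $\mathcal X$ is a fixed finite set with at least two elements, and smoothness is in the label.
- For $d=\infty$, $\mathcal X=[0,1]$ and smoothness is in the label only, uniformly over feature values. Here $\kappa=\min(s,2)/D$.

Let $\mathcal F$ be the set of densities $p(x,y)=g(y)f(x|y)$ with $K^{-1}\le f,g\le K$ and $f$ $s$-Hölder. The label density $g$ need only be measurable. Let $\mathcal P$ be the set of laws of $(X^{(1)},X^{(2)},Y)$ such that $(X^{(2)},Y)$ has a density in $\mathcal F$. Define

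$$
\Delta(n,k)=\inf_{\mathsf A}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathsf A(P^{\otimes n}),\,Q^{\otimes k}\big),
$$

where $\mathsf A$ ranges over all randomized maps from $n$ rows to $k$ rows. Such maps may create values that were never observed. Clearly $\Delta$ is nondecreasing in $k$.

Constants $c,C$ may change from line to line. They depend only on $s,d,D,K,\mathcal X$ and, where it appears, $\delta$. A *$t$-cube* is a cell of the regular grid of dyadic side $t$.

**Theorem 1.**

*(a) If $\kappa<1/2$ and $k\ge n^{2\kappa}\log^8n$, then $\Delta(n,k)\to1$. This remains true if the joint conditional density of both features is required to be $s$-Hölder and between $K^{-1}$ and $K$.*

*(b) For every $\kappa$ and fixed $\delta>0$, if $k\ge(\frac12+\delta)n$, then $\liminf\Delta(n,k)>0$.*

**Proof:** For (a), we construct a random law and a statistic that has expectation at most one for every algorithm, but diverges on a true surrogate sample.

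*Step 1: scales.* We may take $k=\lceil n^{2\kappa}\log^8n\rceil\le n$. Put $L=\lceil\log^2n\rceil$. Choose dyadic $h\le b\le1/2$ with

$$
h^D\asymp\frac1{nL},\qquad
b=h\ \text{ if }s\le2,\qquad
b\asymp h^{(D+2)/(D+2+d)}\ \text{ if }s>2.
$$

Partition $\mathcal X$ into cells of equal measure $\beta\le1/2$. These are $b$-cubes if $1\le d<\infty$, singletons if $d=0$, and intervals of length $h^{D+2}$ if $d=\infty$. Set $\Gamma=(b/h)^2$ and $\tau=b^s/L$. In every case $b^s/\Gamma\asymp(nL)^{-\kappa}$, and for large $n$,

$$
\beta b^D\Gamma\le Ch^D,\qquad k\ge L\Gamma^2/\tau^2. \tag{3}
$$

*Step 2: a random law.* The *core* of a cube is the concentric cube of half its side. For each label $b$-cube $B$, with center $y_B$, let $\chi_B$ be a rescaled copy of a fixed smooth function. It has values in $[0,1]$, is supported in the interior of $B$, and equals one on the core. Define $\chi_A$ in the same way for feature cells $A$. If $d\in\{0,\infty\}$, instead take $\chi_A=\mathbf 1_A$ and let the core be $A$.

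Let $\psi=(\psi_j)$ list the functions

$$
\mathbf 1_H(y),\qquad
\chi_A(x^{(i)})\chi_B(y)\,\mu\Big(\frac{y-y_B}{b}\Big),\qquad
\chi_A(x^{(1)})\chi_{A'}(x^{(2)})\chi_B(y).
$$

Here $H$ ranges over label $h$-cubes, $i\in\{1,2\}$, and $\mu$ ranges over monomials of degree at most two. Each $\psi_j$ is bounded and is supported in the corresponding product cell $S_j\subset\mathcal X^2\times\mathbb T^D$. There are polynomially many cells, and each point lies in at most $C$ of them. By (3), $|S_j|\le C/n$, so

$$
\sum_j|S_j|^2\le C/n. \tag{4}
$$

Let $P_\theta$ have density $p_\theta=\exp(\langle\theta,\psi\rangle-\Lambda(\theta))$. Let $Q_\theta$, with density $q_\theta$, be its surrogate. Draw $\theta\sim N(0,\tau^2I)$ and write $\omega=\|\theta\|_\infty$. All these densities and their conditional densities lie between $e^{-C\omega}$ and $e^{C\omega}$. Gaussian maximal inequalities give

$$
\mathbb E\omega^2\le C\tau^2\log n,\qquad
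\mathbb Ee^{C\omega}=O(1),\qquad
\mathbb P(\omega>\tau\log n)\to0.
$$

The terms $\mathbf 1_H$ cancel from the conditional density of the features. The rest of $\langle\theta,\psi\rangle$ has Hölder norm at most $C\omega b^{-s}$, which tends to zero in probability. Hence $P_\theta$ belongs to the restricted class in (a) with probability tending to one.

*Step 3: nonnegative test functions.* Let $o=(x^{(1)},x^{(2)},y)$ be a possible output row. Let $A,A'$ be the cells of its features and $H,B$ the cubes of its label. Call $o$ *central* if it lies in all four cores. Central rows have uniform measure at least $c$.

For central $o$, define a function of $\tilde z=(\tilde x^{(1)},\tilde x^{(2)},\tilde y)$ by

$$
T_o(\tilde z)=\mathbf 1_H(\tilde y)+\chi_B(\tilde y)\Big[(\chi_1+\chi_2)\Big(\frac{16|\tilde y-y|^2}{h^2}-1\Big)+\chi_1\chi_2\Big],
$$

where $\chi_1=\chi_A(\tilde x^{(1)})$ and $\chi_2=\chi_{A'}(\tilde x^{(2)})$. For other rows put $T_o=0$.

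We can write $T_o=\langle u(o),\psi\rangle$, where $u(o)$ has at most $C$ nonzero entries and $|u_j(o)|\le C\Gamma\mathbf 1_{S_j}(o)$. Moreover,

$$
T_o\ge0,\qquad \int T_o\le Ch^D. \tag{5}
$$

For $\tilde y\in H$, positivity follows from $\chi_1+\chi_2-\chi_1\chi_2\le1$. For $\tilde y\notin H$, it follows from $|\tilde y-y|\ge h/4$. The integral bound follows from (3). Finally, for central $o$,

$$
T_o(\tilde x^{(1)},\tilde x^{(2)},y)=(1-\chi_1)(1-\chi_2). \tag{6}
$$

*Step 4: a bound for every algorithm.* Given output rows $o_1,\dots,o_k$, put $\bar u=k^{-1}\sum_tu(o_t)$ and $v=L^{1/4}\bar u$. With $\varphi$ the density of $\theta$, define

$$
W=\frac{\varphi(\theta+v)}{\varphi(\theta)}\,e^{-n[\Lambda(\theta+v)-\Lambda(\theta)]}.
$$

By (5), $\langle v,\psi\rangle\ge0$. Therefore $p_{\theta+v}\ge p_\theta e^{-[\Lambda(\theta+v)-\Lambda(\theta)]}$ everywhere. For any fixed input $z_1,\dots,z_n$ and fixed output,

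$$
\int W\varphi(\theta)\prod_ip_\theta(z_i)\,d\theta
\le\int\varphi(\theta+v)\prod_ip_{\theta+v}(z_i)\,d\theta
=\int\varphi(\theta)\prod_ip_\theta(z_i)\,d\theta.
$$

The last expression is the marginal density of the input. Integrating over the algorithm's output and then over the input gives

$$
\mathbb EW\le1\quad\text{for every algorithm.} \tag{7}
$$

*Step 5: a true surrogate sample.* Now let the $o_t$ be i.i.d. from $Q_\theta$ given $\theta$. By (1),

$$
\nabla_\theta\log q_\theta(o)=E_\theta[\psi|x^{(1)},y]+E_\theta[\psi|x^{(2)},y]-E_\theta[\psi|y]-E_\theta\psi, \tag{8}
$$

where $E_\theta$ is expectation under $P_\theta$. Take the inner product with $u(o)$ for central $o$. By (6), the first two terms vanish and the third is at most $-e^{-C\omega}(1-\beta)^2$. The fourth is nonpositive by (5).

Let $m(\theta)=\int\langle\theta,u\rangle\,dQ_\theta$. Gaussian integration by parts now gives

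$$
\mathbb E\,m(\theta)=\tau^2\,\mathbb E\int\langle u,\nabla_\theta\log q_\theta\rangle\,dQ_\theta\le-c\tau^2. \tag{9}
$$

Next,

$$
\partial_jm=\int u_j\,dQ_\theta+\int\langle\theta,u\rangle\,\partial_j\log q_\theta\,dQ_\theta.
$$

The laws $P_\theta$ and $Q_\theta$ have the same feature-label marginals, so (8) gives $\int|\partial_j\log q_\theta|\,dQ_\theta\le4E_\theta|\psi_j|$. Since $|\langle\theta,u\rangle|\le C\Gamma\omega$, we obtain $|\partial_jm|\le C\Gamma e^{C\omega}|S_j|$. The Gaussian Poincaré inequality and (4) yield $\operatorname{Var}m(\theta)\le C\Gamma^2\tau^2/n$.

Given $\theta$, the variance of $\langle\theta,\bar u\rangle$ is at most $C\Gamma^2\omega^2/k$. Using (3), (4) and $k\le n$,

$$
\operatorname{Var}\langle\theta,\bar u\rangle\le\frac{C\Gamma^2\tau^2\log n}{k}=o(\tau^4),\qquad
\mathbb E|\bar u|^2\le\frac{C\Gamma^2}{k}+\frac{C\Gamma^2}{n}\le\frac{C\tau^2}{L}. \tag{10}
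$$

Write

$$
\log W=-\frac{\langle\theta,v\rangle}{\tau^2}-\frac{|v|^2}{2\tau^2}-n\log E_\theta e^{\langle v,\psi\rangle}.
$$

By (9) and (10), with probability tending to one the first term is at least $cL^{1/4}$, the second is $o(1)$, and $0\le\langle v,\psi\rangle\le C|v|\le1$. When also $\omega\le1$, (5) gives

$$
n\log E_\theta e^{\langle v,\psi\rangle}\le2nE_\theta\langle v,\psi\rangle\le CL^{1/4}nh^D=o(1).
$$

Thus the event $\{\log W\ge cL^{1/4}/2\}$ has probability tending to one for a true surrogate sample. By (7), its probability tends to zero uniformly over algorithms. The total variation error averaged over $\theta$ therefore tends to one. With Step 2, this proves (a).

For (b), take $X^{(1)}=X^{(2)}$, independent of a uniform label. Let the common feature have density $1$ or $1+\phi/\sqrt n$, where $\phi$ is smooth, centered and of unit $L^2$ norm. If $j/n\to r$, the distance between the $j$-fold products of these densities tends to $2\Phi(\sqrt r/2)-1$, by the central limit theorem for the log likelihood ratio. Here $\Phi$ is the standard normal distribution function. The input contains $n$ independent feature values and the target contains $2k$. Data processing gives

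$$
\liminf\Delta(n,k)\ge\Phi(\sqrt{1+2\delta}/2)-\Phi(1/2)>0.\qquad\square
$$

## 4. Shuffling

We now solve a resampling problem. Given $N$ auxiliary rows from $p\in\mathcal F$ and $k$ further labels, we attach to each label the feature of a different auxiliary row.

Fix $\delta\in(0,1)$ and put $L=\lceil\log^2N\rceil$. Choose a dyadic $h$ with $h^D\asymp L^{10}/N$, and a fixed integer $m$ with $\alpha:=D/m\le\delta/(8DK^2)$. We speak of the *corrected case* when $s>2$, $d<\infty$ and $D\ge2$. Put $\eta=L^{-9}$ in that case and $\eta=0$ otherwise.

---

**Algorithm 1: Corrected conditional shuffle**

**Input:** $N$ auxiliary rows and labels $y_1,\dots,y_k$.

Place $\lfloor(1-\delta/2)N\rfloor$ rows on stacks, one for each label $h$-cube, in order of appearance. Keep the other rows as a reserve. For $y=y_1,\dots,y_k$ in turn, repeat the following round until a feature is accepted.

1. Read the label $Y_0$ of the top row in the cube of $y$. Read the labels $Y_1,\dots,Y_{2D}$ of the top rows in its translates by $\pm mh$ along the axes.
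2. Choose weights $w_i\ge0$ with $w_0=1-\alpha$, $\sum_iw_i=1$ and $\sum_iw_i(Y_i-y)=0$.
3. Draw an index $i$ with probability $w_i$. Remove that row and read its feature $x$.
4. With probability $1-2\eta$, accept $x$. Otherwise *test* it: compute $R$ from the reserve as in Lemma 1, and accept with probability $\frac12-\frac{(1-\eta)R}{2\eta}$.

If a stack or the reserve runs out, stop and return arbitrary values.

**Output:** the accepted features $\widetilde X_1,\dots,\widetilde X_k$.

---

**Theorem 2.** *Let the auxiliary rows be i.i.d. from $p\in\mathcal F$. Let $y_1,\dots,y_k$ be i.i.d. from $g$ and independent of them, with $1\le k\le(1-\delta)N$. For all sufficiently large $N$,*

$$
\mathrm{TV}\Big(\mathrm{Law}\big((\widetilde X_t,y_t)_{t\le k}\big),\,p^{\otimes k}\Big)\le C\sqrt k\,N^{-\min(\kappa,2)}(\log N)^C.
$$

**Proof:** Call a quantity *negligible* if it is smaller than every negative power of $N$, uniformly over $\mathcal F$. An example is $e^{-cL}$.

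*Step 1: the proposal.* In any direction $\xi$, the convex hull of $Y_1-y,\dots,Y_{2D}-y$ has support function at least

$$
mh\|\xi\|_\infty-h\|\xi\|_1\ge(\alpha^{-1}-1)h\|\xi\|_1.
$$

It therefore contains $-(\alpha^{-1}-1)(Y_0-y)$, so the required weights exist.

The features of rows still on the stacks have not been read. Given the past and the labels just read, the proposal has density

$$
\rho(x)=\sum_iw_if(x|Y_i)=f(x|y)+e(x),\qquad |e(x)|\le Ch^{\min(s,2)}. \tag{11}
$$

The bound follows from Taylor's formula, because the weights cancel the linear term.

*Step 2: the correction.* In the corrected case choose dyadic $a\ge b\ge h$ with

$$
b\asymp L^6h^{(D+2)/(D+2+d)},\qquad a\asymp\max\{b,h^{D/(D+d)}\}.
$$

Checking both terms of the maximum, and using $D\ge2$, gives

$$
(h/b)^2(a/b)^{D+d}\le CL^{-12},\qquad a^2\le Cb. \tag{12}
$$

We use three partitions of $\mathcal X\times\mathbb T^D$. The first consists of products $A\times B$ of $a$-cubes. The other two consist of slabs $\mathcal X\times B$, where $B$ has side $a$ or $b$, respectively. If $d=0$, a feature cube means a singleton.

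A *query* to a cell $S$ returns a fresh Poisson process on $S$ with intensity $p/|S|$. Step 4 supplies these queries from the reserve. A query has $O(1)$ points on average. We discard its points if there are more than $L$, which changes all expectations below negligibly.

**Lemma 1.** *In the corrected case, fix $x,y$ and $(w_i,Y_i)_i$. From $O(L^8)$ queries to the three cells containing $(x,y)$, one can compute a random variable $R$ with*

$$
|R|\le\eta,\qquad \mathbb ER=e(x)/\rho(x)+O(h^2b^{s-2}).
$$

*Proof of Lemma 1.* We first describe an inversion rule. Suppose we can draw independent copies of a symmetric random matrix of fixed size and norm $O(L)$, whose mean $M$ has spectrum in a fixed interval $[c_0,C_0]\subset(0,\infty)$.

Average $L^3$ copies, and replace the average by $c_0I$ if its spectrum leaves $[c_0/2,2C_0]$. By Hoeffding's inequality this changes its mean negligibly. From independent matrices $M_1,\dots,M_L$ obtained in this way, form

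$$
\frac1{2C_0}\sum_{j=0}^{L}\ \prod_{i=1}^{j}\Big(I-\frac{M_i}{2C_0}\Big). \tag{13}
$$

Every factor has norm at most $1-c_0/(4C_0)$, so (13) is bounded by a constant. By independence and the Neumann series, its mean is $M^{-1}$ up to a negligible error. The rule uses $L^4$ copies.

For $t\in\{a,b\}$, let $S_t=A_t\times B_t$ be the product of $t$-cubes containing $(x,y)$. Let $\pi_t(x',y')$ list the monomials of degree less than $s$ in $((x'-x)/t,(y'-y)/t)$, omitting the feature variables if $d=0$. Put

$$
G_t=\frac1{|S_t|}\int_{S_t}\pi_t\pi_t^{\mathsf T}g,\qquad
V_t=\frac1{|S_t|}\int_{S_t}\pi_tfg.
$$

The spectrum of $G_t$ lies in $[c,C]$, since $g$ is bounded above and below. Let $\vartheta_t$ be the coefficient vector of the Taylor polynomial of $f$ at $(x,y)$. Then $f=\pi_t^{\mathsf T}\vartheta_t+O(t^s)$ on $S_t$, and hence

$$
G_t^{-1}V_t=\vartheta_t+O(t^s). \tag{14}
$$

To estimate $G_t$, query $\mathcal X\times B_t$ and sum $|A_t|^{-1}\int_{A_t}\pi_t\pi_t^{\mathsf T}(x',Y')\,dx'$ over the returned labels $Y'$. Rule (13) turns these estimates into a bounded estimate $J_t$ of $G_t^{-1}$.

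To estimate $V_t$, query $S_a$, sum $\pi_t$ over the points falling in $S_t$, and multiply by $(a/t)^{D+d}$. Call the result $\widehat V_t$. Both $J_t$ and $\widehat V_t$ have negligible bias.

Let $\bar\pi_t=\sum_iw_i\pi_t(x,Y_i)$ and define

$$
\widehat\rho_t=\bar\pi_t^{\mathsf T}J_t\widehat V_t,\qquad
\widehat e_t=(\bar\pi_t-\pi_t(x,y))^{\mathsf T}J_t\widehat V_t.
$$

The weights reproduce affine functions, so $|\bar\pi_t-\pi_t(x,y)|\le C(h/t)^2$. Consequently

$$
|\widehat\rho_t|\le CL(a/t)^{D+d},\qquad
|\widehat e_t|\le CL(h/t)^2(a/t)^{D+d}. \tag{15}
$$

Write $\rho=\rho(x)$ and $e=e(x)$. The Taylor remainders at the points $(x,Y_i)$ are $O(h^s)$. Thus (14) gives

$$
\rho_t:=\mathbb E\widehat\rho_t=\rho+O(t^s),\qquad
e_t:=\mathbb E\widehat e_t=e+O(h^2t^{s-2}). \tag{16}
$$

Apply (13) twice to the scalar $\widehat\rho_a$, obtaining bounded estimates $I_1,I_2$ of $1/\rho_a$. Using separate queries for each of the five estimates, set

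$$
R=\widehat e_bI_1+\widehat e_aI_1\,(1-\widehat\rho_bI_2).
$$

This takes $O(L^8)$ queries. By (12) and (15), $|R|\le CL^{-10}\le\eta$. By (16), and since $e_a=O(h^2)$,

$$
\mathbb ER=\frac e{\rho_a}+\frac{e_a}{\rho_a}\Big(1-\frac\rho{\rho_a}\Big)+O(h^2b^{s-2}).
$$

Subtracting the first two terms from $e/\rho$ leaves

$$
\frac{\rho-\rho_a}{\rho_a}\Big(\frac{e_a}{\rho_a}-\frac e\rho\Big)=O(h^2a^{2s-2})=O(h^2b^{s-2}),
$$

where the last step uses $a^2\le Cb$. This proves the lemma.

*Step 3: the joint law.* Suppose for now that every stack continues indefinitely with independent rows from its cube, and that queries never run out. Put $\epsilon=h^2b^{s-2}$ in the corrected case and $\epsilon=h^{\min(s,2)}$ otherwise.

In the corrected case, a proposal $x$ is accepted with probability $(1-\eta)(1-\mathbb ER)$. Given the past, the subprobability density of accepting $x$ in a round is therefore

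$$
(1-\eta)\rho(x)\Big(1-\frac{e(x)}{\rho(x)}+O(\epsilon)\Big)=(1-\eta)f(x|y)(1+O(\epsilon)).
$$

In the other cases the same final expression follows from (11).

The law of the accepted feature is a mixture of normalized densities of this form. Hence, given $y_1,\dots,y_k$ and the earlier outputs, $\widetilde X_t$ has density $f(\cdot|y_t)(1+O(\epsilon))$. Its Kullback–Leibler divergence from $f(\cdot|y_t)$ is at most the $\chi^2$ divergence, which is $O(\epsilon^2)$. The chain rule and Pinsker's inequality bound the total variation error by $C\sqrt k\,\epsilon$. Our choices give $\epsilon\le CN^{-\min(\kappa,2)}(\log N)^C$.

*Step 4: the rows suffice.* The actual algorithm can be coupled to agree with the process in Step 3 until a resource runs out. We show that this has negligible probability.

For each label, draw in advance the independent coins deciding whether each round includes a test and whether it selects an index $i\ne0$. Let $\nu_t$ be the first round without a test for $y_t$. The $\nu_t$ are independent geometric variables with mean $(1-2\eta)^{-1}$. Label $y_t$ uses at most $\nu_t$ rounds and at most $\nu_t-1$ tests.

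Fix a label $h$-cube $H$ and write $g(H)=\int_Hg$. Its stack is used by labels in $H$, and by selections with $i\ne0$ for labels in $2D$ other cubes. The demand is thus bounded by a sum of $k$ i.i.d. variables with $j$-th moments at most $C^jj!\,g(H)$. This sum has mean at most

$$
k\,g(H)\,\frac{1+2DK^2\alpha}{1-2\eta}\le\big(1-\tfrac34\delta+o(1)\big)Ng(H).
$$

The supply is binomial with mean $(1-\delta/2+o(1))Ng(H)$, and $Ng(H)\ge cL^{10}$. By Bernstein's inequality, the stack empties with negligible probability.

In the corrected case, divide the reserve into three blocks of at least $\delta N/7$ rows, one for each partition. Poisson sampling from a block produces $\lfloor\delta N|S|/14\rfloor$ independent processes of intensity $p/|S|$ on the whole space, except with negligible probability. Their restrictions to different cells are independent. Every cell $S$ can therefore answer $cN|S|$ queries.

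All cells satisfy $\eta N|S|\ge cL$. Apply Bernstein's inequality to $\sum_t(\nu_t-1)\mathbf 1\{y_t\in B\}$. It shows that a slab $\mathcal X\times B$ is involved in at most $C\eta N|B|$ tests, except with negligible probability. By (11), given the past, each tested proposal falls in $A$ with probability at most $K|A|$. Binomial domination then gives at most $C\eta N|A||B|$ tests in $A\times B$, again except with negligible probability.

Each cell thus receives at most $CL^8\eta N|S|=o(N|S|)$ queries. A union bound over the at most $CN$ stacks and cells completes the proof. $\square$

## 5. Applications

The two theorems together give (2).

**Corollary 1.** *For the class $\mathcal P$ of Section 3, the following hold.*

*(a) If $\kappa>1/2$, then $\Delta(n,\lfloor rn\rfloor)\to0$ for $0<r<1/2$, and it stays bounded away from zero for $r>1/2$.*

*(b) If $\kappa\le1/2$, then $\Delta(n,k)\to0$ for $k\le n^{2\kappa}(\log n)^{-C}$, and it stays bounded away from zero for $k\ge n^{2\kappa}\log^8n$.*

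**Proof:** Keep $(X^{(1)},Y)$ from $k$ rows. Replace their second feature by Algorithm 1, with the other $n-k$ rows as the auxiliary sample. Given the $k$ labels, the kept features are independent of the new ones. Theorem 2 therefore bounds the distance from $Q^{\otimes k}$. The converses are Theorem 1, whose part (b) covers $\kappa=1/2$. $\square$

For finite $d$, the condition $\kappa>1/2$ reads

$$
s>\frac D2+\Big(\frac D2-2\Big)_+\frac d{D+2}.
$$

For $d=\infty$ and $D\ge5$, no amount of smoothness in the label allows a linear number of rows.

Table 1 compares (2) with two baselines. These are the guarantees that the same chain-rule argument gives from a first-order neighbor error $n^{-\min(s,1)/D}$ and from a density estimation error $n^{-s/(2s+D+d)}$.

| $(d,D,s)$ | First-order neighbor | Estimated density | Optimal |
|---|---|---|---|
| $(1,3,2)$ | $n^{2/3}$ | $n^{1/2}$ | $n/2$ |
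| $(1,6,4)$ | $n^{1/3}$ | $n^{8/15}$ | $n/2$ |
| $(0,10,4)$ | $n^{1/5}$ | $n^{4/9}$ | $n^{4/5}$ |
| $(1,10,4)$ | $n^{1/5}$ | $n^{8/19}$ | $n^{10/13}$ |
| $(\infty,10,4)$ | $n^{1/5}$ | none | $n^{2/5}$ |

*Table 1. Theoretical numbers of surrogate rows. Logarithmic factors are omitted from the sublinear entries.*

The shuffle also calibrates forward selection. Let $X^{(1)}$ be the response, $X^{(2)}$ a candidate feature, and $Y$ the features already selected. The conditional randomization test ranks a statistic of the data among its values on $M$ copies, in which $X^{(2)}$ is redrawn from its true conditional law.

**Corollary 2.** *Fix $M$ and $\delta>0$. Suppose we have $k$ rows from $P\in\mathcal P$ and $N$ independent rows of $(X^{(2)},Y)$, with*

$$
Mk\le(1-\delta)N,\qquad k\le N^{2\kappa}(\log N)^{-C}.
$$

*Make the copies by running Algorithm 1 on $M$ disjoint equal parts of the auxiliary sample. As $N\to\infty$, the rejection probability differs by $o(1)$ from that of the test that knows $f$. This holds uniformly over $P\in\mathcal P$ and over all test statistics.*

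**Proof:** Given the labels, the $M$ runs are independent of each other and of the observed features. Apply Theorem 2 with $\delta/2$ to each run and add the errors. The joint law of the data and copies is then within $o(1)$ of the ideal one. $\square$

This covers both level and power, and it requires no smoothness of the response model.

Finally, consider the statistic of [1]. Suppose that $P\in\mathcal P$ has a Lebesgue density $p$, and let $q$ be the density of $Q$. Take $k\to\infty$ shuffled rows in the achievable range of Corollary 1, and $k$ further untouched rows. Build one Euclidean minimal spanning tree on all of them, including $Y\in[0,1)^D$ among the coordinates. Let $\mathfrak R$ count the edges between the two groups.

For two independent i.i.d. samples of size $k$ with densities $p$ and $q$, Henze and Penrose [2] proved that $\mathfrak R/(2k)\to\int pq/(p+q)$ almost surely. By Corollary 1, the limit holds in probability for our rows. Since $P$ and $Q$ have the same label marginal, $1-\mathfrak R/k$ converges in probability to the conditional GMI itself.

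## 6. Conclusion

For Hölder conditional densities and labels on a torus, with densities bounded above and away from zero, we found the largest surrogate sample that can be produced with vanishing total variation error. It is determined up to logarithms in general, and with the sharp constant $1/2$ when $\kappa>1/2$. An algorithm that only rearranges observed values attains this limit. The exact logarithmic factors, adaptation to unknown smoothness, and label spaces with a boundary are not treated here.
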